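# The stationary state of a recurrent neural network with ever changing synapses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recurrent net that never stops learning from noisy random patterns is solved in its stationary state. The solution holds in the limit of large size, at any positive load and noise level, and for any learning rate below the stability threshold. Each weight becomes a Gaussian process with an explicit covariance. The stability coefficients are Gaussian mixtures containing a fast collective variable, which does not self-average and whose distribution is the unique solution of a closed equation. As a consequence, neither the typical pattern of a cluster nor its last learned example is an exact fixed point of a large net.

**Keywords:** recurrent neural network, energy saving learning rule, noisy patterns, stationary state, stability coefficients, cavity method

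## 1. Introduction

The aim of this article is to describe a permanently learning neural net at a given instant. If every stimulus alters the synapses, the net never has its average weights. Whether it recalls a pattern is decided by the weights it happens to have, so one needs their probability distribution.

Heerema and van Leeuwen [1] studied such a net, trained on noisy versions of $p$ typical patterns. Their main result is a formula for the limit of the average weights. They also observed numerically that the weights keep fluctuating, and that the last learned example of each pattern acts as a roaming fixed point. Van Leeuwen and Wemmenhove [2] noticed that the variance of the input had been left out in [1], and gave the correct average, assuming that it converges.

The learning rule is a form of the least-mean-squares algorithm. For a system of fixed size, its second moments and its convergence in distribution are well understood [3, 4]. Gaussian approximations to the stationary law are available for small learning rates [5].

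Much less is known when $p$ is proportional to the number $n$ of synapses of a neuron. Sollich and Barber [6] calculated average errors, also for inputs with non-zero mean. For centred inputs, Heimel and Coolen [7] and Luo and Wong [8] found, by non-rigorous methods, that the field of a pattern is a Gaussian process with jumps at Poisson times. Fan and Wang [9] proved a description of this kind for a fixed, centred training set and a bounded number of passes through it. They leave the long-time behaviour open. The Poisson structure found below is due to these works.

The net of [1] differs in two respects: every presentation carries fresh noise, and the neurons take the values 0 and 1. The second difference is essential. The input correlation matrix then has one eigenvalue that exceeds the others by a factor of order $n$. The corresponding component of the weights changes by an amount of order one at every step. It is driven by the errors on all patterns and feeds back into each of them, so correlation and response functions no longer give a closed description. We find the missing equation, prove that it has one solution, and prove convergence to it in the stationary state.

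The article is arranged as follows. In section 2 we pass from the average of a weight to its full distribution in time (Theorem 1). In section 3 we obtain our main result, the distribution of the stability coefficients (Theorem 2), and apply it to the roaming fixed points (Theorem 3). All three theorems hold for both the local and the global rule of [1].

## 2. The weights of a network in its stationary state

### 2.1. The learning rule and its range of stability

Consider $N$ neurons with states 0 and 1. Neuron $i$ has threshold $\theta$ and adaptable weights $w\in\mathbb R^n$, coming from a set $V_i$ of $n$ other neurons. Its remaining weights vanish. The stability coefficient of a state $x$ is
$$\gamma_i(x)=(2x_i-1)\Big(\sum_{j\in V_i}w_jx_j-\theta\Big).$$
A state with a negative stability coefficient is not a fixed point.

At each integer time $t$ a cluster $\mu_t\in\{1,\dots,p\}$ is drawn uniformly, and each bit of its typical pattern $\xi^{\mu_t}$ is flipped with probability $b\in(0,\frac12)$, all independently. Let $x_t$ be the resulting input on $V_i$, and $\sigma_t$ the resulting state of neuron $i$. With margin $\kappa>0$, the rule of [1] is
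$$w_{t+1}=w_t+\eta\,(Y_t-w_t\cdot x_t)\,x_t,\qquad Y_t=\theta+\kappa(2\sigma_t-1).\tag{1}$$
In the *local* rule $\eta>0$ is constant. In the *global* rule $\eta=h/|x_t|^2$, with no change if $x_t=0$; the choice in [1] is $h=1$.

We first check, by a standard argument, that a stationary state exists. Here the patterns are arbitrary. Let $\bar x^\mu$ be the mean input in cluster $\mu$, and put
$$k_+=\max_\mu\sum_j\bar x_j^\mu+1+\tfrac12\sqrt n,\qquad k_-=\min_\mu\sum_j\bar x_j^\mu-1-\tfrac12\sqrt n .$$
Given $\mu$, the covariance of $|x|^2$ and $(f\cdot x)^2$ is $b(1-b)\sum_j[2f_j(f\cdot\bar x^\mu)+f_j^2(1-2\bar x^\mu_j)]$. Its modulus is at most $1+\frac12\sqrt n$ times
$$E_\mu(f\cdot x)^2=(f\cdot\bar x^\mu)^2+b(1-b)|f|^2 .$$
For the local rule this gives
$$\eta(2-\eta k_+)E_\mu(f\cdot x)^2\le |f|^2-E_\mu|(I-\eta xx^T)f|^2\le\eta(2-\eta k_-)E_\mu(f\cdot x)^2.\tag{2}$$
For the global rule with $0<h<2$, the middle member is at least $h(2-h)E_\mu(f\cdot x)^2/n$.

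Hence, if $\eta k_+<2$, or $0<h<2$ respectively, two solutions with the same input approach each other exponentially in mean square. Starting (1) in the remote past then yields the unique stationary solution. If $\eta k_->2$, the total variance of the weights is positive after one step, and by (2) it grows by at least a fixed factor larger than one in every further step.

We write $\langle\cdot\rangle$ for stationary averages at fixed patterns. For the local rule, averaging (1) gives the formula of [2]:
$$\langle w\rangle=\Big[\sum_\mu\bar x^\mu\bar x^{\mu T}+p\,b(1-b)I\Big]^{-1}\sum_\mu\big[\theta+\kappa(1-2b)(2\xi^\mu_i-1)\big]\bar x^\mu .$$

### 2.2. Random patterns

From now on the bits of the patterns are independent, with mean $a\in(0,1)$. Expectations $E$ include the patterns. Put $\bar a=b+(1-2b)a$. We let
$$n\to\infty,\qquad p/n\to\alpha\in(0,\infty),\qquad \eta n\bar a\to h\in(0,2).\tag{3}$$
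For the global rule we simply fix $h\in(0,2)$. Since $k_\pm/(n\bar a)\to1$ in probability, (3) covers the whole range of mean-square stability, apart from its boundary.

The normalized input $z_t=x_t/\sqrt{n\bar a}$ splits into three parts:
$$z_t=\sqrt{\rho_0}\,e+\sqrt{\rho_1}\,g^{\mu_t}+\sqrt{\rho_2}\,\zeta_t,$$
$$\rho_0=\bar a,\qquad\rho_1=\frac{(1-2b)^2a(1-a)}{\bar a},\qquad\rho_2=\frac{b(1-b)}{\bar a}.$$
Here $\rho_0+\rho_1+\rho_2=1$ and $e=n^{-1/2}(1,\dots,1)$. The vectors $g^\mu$ and $\zeta_t$ are proportional to $\xi^\mu-a$ and $x_t-\bar x^{\mu_t}$. Their components are centred and uncorrelated, have variance $1/n$, and are bounded by $Cn^{-1/2}$. We put
$$\bar z^\mu=\sqrt{\rho_0}\,e+\sqrt{\rho_1}\,g^\mu,\qquad\beta_k=h\rho_k,\qquad\lambda=\alpha\rho_2 .$$
Before the limit is taken, $\lambda$ means $p\rho_2/n$ and, for the local rule, $h$ means $\eta n\bar a$.

Constants $c,C>0$ do not depend on $n$. A quantity is *negligible* if it is smaller than every power of $1/n$. We write $X\prec\delta$, or $X=O_\prec(\delta)$, if $\|X\|_k\le C_{k,\epsilon}n^\epsilon\delta$ for all $k$ and all $\epsilon>0$. Such bounds survive products and maxima over polynomially many indices.

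We condition each pattern on $|\sum_{j\in V_i}\xi_j^\mu-an|\le\sqrt n\log n$. This changes probabilities negligibly, so the bits may still be treated as independent when polynomially bounded quantities are estimated. Standard concentration bounds [10] give
$$|z_t|^2-1,\quad e\cdot g^\mu,\quad e\cdot\zeta_t,\quad\Big|p^{-1}\sum_\mu g^\mu\Big|\ \prec\ n^{-1/2}.$$
They also show that the matrix with columns $g^\mu$ has operator norm $\prec1$.

Most of the work concerns the stationary solution of the centred rule
$$v_{t+1}=v_t+hr_tz_t,\qquad r_t=y_t-z_t\cdot v_t,\qquad y_t=2\kappa(\sigma_t-\bar a).\tag{4}$$
We call the $\mu_t$, together with the states of all neurons other than $i$ in all patterns and examples, the *inputs*. Given the inputs, the $y_t$ are centred and bounded, and those belonging to different clusters are independent.

### 2.3. The propagator

Put $M_t=I-hz_tz_t^T$ and $\Phi_{s,t}=M_{t-1}\cdots M_s$, so that $v_t=h\sum_{s<t}y_s\Phi_{s+1,t}z_s$. Fix $h'\in(h,2)$. Given the patterns and $\mu_t$, the inequality $h|z_t|^2\le h'$ fails with probability at most $e^{-cn}$. When it holds,
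$$|M_tf|^2\le|f|^2-c(z_t\cdot f)^2.\tag{5}$$
Always $\|M_t\|\le C$, and the noise contributes $\rho_2|f|^2/n$ to the mean of $(z_t\cdot f)^2$. Thus, for every $k\ge2$ and large $n$,
$$E\big[\,|M_tf|^k\mid\text{patterns},\mu_t\big]\le(1-c/n)|f|^k.\tag{6}$$

It follows that $|v_t|\prec n$. It also follows that starting (4) from zero at time $-L$, with $L=\lceil n\log^2n\rceil$, changes $v_t$ negligibly in every $L^k$ for $-L/2\le t\le0$. We use this truncated process whenever it is convenient.

Outside an event of negligible probability, which is determined by the inputs, (5) holds throughout $[-L,0]$ and no cluster occurs there more than $\log^3n$ times. We disregard that event, as all moments involved are polynomially bounded.

Telescoping (5), as in the energy estimates of adaptive filtering [11], gives
$$\sum_{-L\le s<t}(f\cdot\Phi_{s+1,t}z_s)^2\le C|f|^2\qquad\text{for all }f\text{ simultaneously}.\tag{7}$$
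Now let $f$ be a unit vector determined by the inputs. Given the inputs, $f\cdot v_t$ is a sum of $p$ independent centred terms, one for each cluster. By (7) and Cauchy–Schwarz, the squares of their ranges add up to at most $C\log^3n$. Hoeffding's inequality yields
$$f\cdot v_t\prec1;\qquad\text{in particular}\quad r_t\prec1,\quad v_{t,j}\prec1,\quad|v_t|\prec\sqrt n.\tag{8}$$

The same bounds hold for the process $v^B$ in which a set $B$ of steps, determined by the $\mu_t$, is skipped. Subtracting the two recursions gives
$$v_t-v^B_t=h\sum_{s\in B,\ s<t}(y_s-z_s\cdot v_s^B)\,\Phi_{s+1,t}z_s.\tag{9}$$

### 2.4. Reduction to the centred rule

Put $Y_*=\theta+\kappa(2\bar a-1)$ and define $\Delta_t$ by
$$\sqrt{n\bar a}\,w_t=Y_*e/\sqrt{\bar a}+v_t+\Delta_t.\tag{10}$$
Let $h_t=h$ for the local rule, and $h_t=h/|z_t|^2$ for the global rule (with $h_t=h$ if $z_t=0$). Since the input is binary, $e\cdot z_t=\sqrt{\bar a}\,|z_t|^2$. Therefore
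$$\Delta_{t+1}=(I-h_tz_tz_t^T)\Delta_t+\epsilon_tz_t,\qquad\epsilon_t=(h_t-h)r_t+h_tY_*(1-|z_t|^2)\prec n^{-1/2}.$$
Take squared norms and use stationarity. By (2), or by $h_t\ge h\bar a$ for the global rule,
$$c\,\|z_t\cdot\Delta_t\|_2^2\le C\|z_t\cdot\Delta_t\|_2\|\epsilon_t\|_2+C\|\epsilon_t\|_2^2 .$$
Consequently
$$E\,p^{-1}\sum_\mu(\bar z^\mu\cdot\Delta_t)^2+\frac{\rho_2}{n}E|\Delta_t|^2=E(z_t\cdot\Delta_t)^2\prec n^{-1}.\tag{11}$$

By symmetry $E\Delta_{t,j}^2\to0$. Since $p^{-1}\sum_\mu\bar z^\mu=\sqrt{\rho_0}\,e+O_\prec(n^{-1/2})$, also $e\cdot\Delta_t\to0$ in probability.

Finally, $p^{-1}\sum_\mu(f^\mu\cdot\Delta_t)^2\to0$ in probability whenever the matrix with columns $f^\mu$ has norm $\prec1$. This applies to the $g^\mu$. It also applies to the noise vectors of the last presentations of the $p$ clusters, whose entries are independent given the patterns and the $\mu_t$. By symmetry between the clusters, a single term $f^\mu\cdot\Delta_t$ tends to zero as well. So $\Delta$ drops out of every limit considered below.

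### 2.5. Self-averaging

We shall show that
$$\operatorname{Var}F\prec n^{-1}\tag{12}$$
for two kinds of quantities:

(a) $F=n^{-1}\sum_jX_j^k$, where $X_j$ is a fixed linear combination of the values of $v_{t,j}$ at finitely many times in $[-L/2,0]$;

(b) $F=E[\varphi(\xi_i^{\mu_t},y_t,g^{\mu_t}\cdot v_t,\zeta_t\cdot v_t)\mid\text{patterns, steps before }t]$, where $\varphi$ is bounded and has bounded first and second derivatives in its last two arguments.

The Efron–Stein inequality [12] states that $\operatorname{Var}F\le\sum_lE(F-F_l)^2$ for a function of independent variables, where $F_l$ is any function not involving the $l$th variable. Our variables are the $p$ patterns and the $L$ steps; a step consists of $\mu_s$ and the set of flipped bits. For a step $s$ we obtain $F_l$ by skipping $B=\{s\}$. For a pattern $\mu$ we skip $B=\{s:\mu_s=\mu\}$, and in case (b) we also omit the term $\mu_t=\mu$, which is $O(1/p)$.

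By (8) and (9), $|v-v^B|\prec1$. As a function of the weights, $F$ has gradient $\prec n^{-1/2}$ and Hessian $\prec n^{-1}$ on the segment between $v$ and $v^B$. Hence
$$F-F_l=\nabla F(v)\cdot(v-v^B)+O_\prec(n^{-1}).$$
Each step belongs to two of the sets $B$, and $|B|\le\log^3n$. Inserting (9) and applying (7) with $f=\nabla F(v)$, we find that the squares of the linear terms add up to $O_\prec(n^{-1})$. The squares of the $L+p$ remainders do so too. This proves (12).

### 2.6. The correlation function

Let $Z$ be the matrix with rows $\bar z^\mu$. Put $H=Z^TZ+\lambda I$, so that $A=\langle z_tz_t^T\rangle=H/p$.

Up to a term of rank two, $Z^TZ$ equals $\rho_1\sum_\mu g^\mu g^{\mu T}$. By the Marchenko–Pastur theorem [13], the spectral distribution of $H$ therefore tends to the law $\nu$ of $\lambda+\rho_1X$. Here $X$ has density $\sqrt{4\alpha-(x-1-\alpha)^2}/(2\pi x)$ and an atom of mass $(1-\alpha)_+$ at zero. The number $J=\int x^{-1}d\nu$ is the positive root of
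$$\frac1J=\lambda+\frac{\alpha\rho_1}{1+\rho_1J}.\tag{13}$$
Define
$$R(\tau)=\int e^{-h|\tau|x}d\nu(x),\qquad q=4\kappa^2\bar a\rho_1\int\frac{x-\lambda}{x^2}\,d\nu(x),\qquad T=\frac{4\kappa^2\bar a}{\alpha J}\,\frac h{2-h}.\tag{14}$$
We shall prove that, whenever $(t-s)/p\to\tau$,
$$n^{-1}v_s\cdot v_t\to Q(\tau):=q+TR(\tau)\qquad\text{in }L^2.\tag{15}$$
By (12) and polarization, it suffices to find the expectation.

The average of $v$ is $v^*=H^{-1}Z^T\chi$, where $\chi^\mu=2\kappa(1-2b)(\xi_i^\mu-a)$. The $\chi^\mu$ are independent of each other and of $Z$, and have variance $4\kappa^2\bar a\rho_1$. So $E|v^*|^2/n\to q$. The bounded quantity
$$\varepsilon_n=\langle(y_t-z_t\cdot v^*)^2\rangle=\langle y_t^2\rangle-p^{-1}\chi^TZH^{-1}Z^T\chi$$
contains a quadratic form whose matrix has norm at most one. It therefore tends in probability to
$$4\kappa^2\bar a\,[\rho_1+\rho_2-\rho_1(1-\lambda J)/\alpha]=4\kappa^2\bar a/(\alpha J),$$
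where we used (13).

Let $\Sigma$ be the covariance matrix of $v_t$ at fixed patterns. Given $v_t$, the average of $r_tz_t$ is $-A(v_t-v^*)$. Stationarity of $\Sigma$ thus gives
$$A\Sigma+\Sigma A=h\langle r_t^2z_tz_t^T\rangle.\tag{16}$$
Take the trace, and use $\langle r_t^2\rangle=\varepsilon_n+\operatorname{tr}A\Sigma$ and (8). This gives the classical steady-state relation
$$\langle r_t^2\rangle=\frac{2\varepsilon_n}{2-h}+O_\prec(n^{-1/2}),\qquad\text{so that}\qquad\tfrac h2\langle r_t^2\rangle\to T\ \text{ in }L^1.\tag{17}$$

Next let $W=(H+u)^{-1}$ with $u\ge0$, and let $W_\mu$ be the same matrix with $\bar z^\mu\bar z^{\mu T}$ omitted from $H$. Both have norm at most $1/\lambda$.

If $\tilde z$ is the mean of the other $p-1$ rows of $Z$, then $W_\mu^{-1}\ge(p-1)\tilde z\tilde z^T$. Hence $\tilde z\cdot W_\mu\tilde z\le1/(p-1)$, and so $e\cdot W_\mu e\prec1/n$. The Hanson–Wright inequality [10], together with $|\operatorname{tr}W-\operatorname{tr}W_\mu|\le1/\lambda$, gives
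$$\bar z^\mu\cdot W_\mu\bar z^\mu=\rho_1\omega+O_\prec(n^{-1/2}),\qquad\omega=n^{-1}\operatorname{tr}W.$$
By the Sherman–Morrison formula, and Hanson–Wright for $\zeta_t$,
$$z_t\cdot Wz_t=\frac{\rho_1\omega}{1+\rho_1\omega}+\rho_2\omega+O_\prec(n^{-1/2}).$$
The leading terms depend on the patterns only. So $z_t\cdot Wz_t$ differs from its average $\operatorname{tr}WA$ by $O_\prec(n^{-1/2})$. Multiplying (16) by $W$, taking the trace and using (17), we obtain
$$n^{-1}E\operatorname{tr}f(H)\Sigma\to T\int f\,d\nu\qquad\text{for }f(x)=\frac x{x+u},\quad u\ge0.\tag{18}$$

These functions span a dense subspace of $C[\lambda/2,\infty]$, by uniqueness of the Stieltjes transform. The left side of (18) is the integral of $f$ against a positive measure. These measures therefore converge weakly to $T\nu$, with no mass escaping to infinity.

Finally, $\langle v_0\cdot v_\ell\rangle=|v^*|^2+\operatorname{tr}(I-hH/p)^\ell\Sigma$. For $\ell/p\to\tau$, the function $(1-hx/p)^\ell$ tends locally uniformly to $e^{-h\tau x}$. On the spectrum of $H$ it is bounded by one, because $h\operatorname{tr}A<2$. This proves (15).

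### 2.7. The distribution of a single weight

It remains to show that the variables $X_j$ of section 2.5 become Gaussian. We combine Lindeberg's replacement method with the characterization of the Gaussian law by rotational invariance.

Replace the first three components of every $g^\mu$ and every $\zeta_t$ by independent vectors, uniform on the sphere of radius $\sqrt{3/n}$ in $\mathbb R^3$. We claim that this changes any fixed joint moment of $X_1,X_2,X_3$ by $O_\prec(n^{-1/2})$.

To see this, drop the conditioning of section 2.2, and condition instead on the $\mu_t$ and on the other components. Except with negligible probability, (5) and the bound $\log^3n$ then hold for all values $O(n^{-1/2})$ of the first three components. Make the replacement for one cluster at a time. Each time, it concerns a block of $O(\log^3n)$ variables of size $O(n^{-1/2})$. The block is independent of everything else, and it has mean zero and covariance $I/n$ both before and after the replacement.

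In all intermediate systems, and with the block multiplied by any number in $[0,1]$, the inputs remain independent of the $y_t$, so (8) holds. With $e_j$ the $j$th coordinate vector, we have for $s<t$
$$\partial v_t/\partial z_{s,j}=h\,\Phi_{s+1,t}(r_se_j-v_{s,j}z_s).$$
This has norm $\prec1$. Differentiating it twice more, and noting that fixed-order derivatives of $\Phi$ have bounded norm, shows that the second and third derivatives are $\prec1$ as well. Expand the monomial in $X_1,X_2,X_3$ around the zero block. The terms up to second order have equal expectations, and the remainder is $\prec n^{-3/2}$. Summing over the $p$ clusters proves the claim.

The new system is invariant in law under the reflection $\frac23\mathbf 1\mathbf 1^T-I$ of the first three coordinates, since this reflection fixes $e$. Put $(o_1,o_2,o_3)=(-\frac13,\frac23,\frac23)$, and let $\Lambda_k=EX_1^k$ in the original system. By (12) and the symmetry between synapses, joint moments of $X_1,X_2,X_3$ factorize up to $O_\prec(n^{-1/2})$. Hence
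$$\Lambda_k=\sum_{k_1+k_2+k_3=k}\frac{k!}{k_1!\,k_2!\,k_3!}\prod_{j=1}^3o_j^{k_j}\Lambda_{k_j}+o(1).$$
Now $\Lambda_1=0$, and $\Lambda_2$ converges by (15). For $k\ge3$ we have $|\sum_jo_j^k|<1$, so this relation determines $\lim\Lambda_k$ from the lower moments. Centred Gaussian moments satisfy the same relation, since $\sum_jo_j^2=1$. Thus $v_{\lfloor\tau p\rfloor,j}$ tends to a Gaussian process with covariance $Q$.

The mean of $v_{t,j}$ over the times $t=-p,\dots,-Kp$ approximates $v_j^*$, with limiting mean square error $TK^{-2}\sum_{k,l\le K}R(k-l)$. This vanishes as $K\to\infty$, so $v_j^*$ is jointly Gaussian with the process in the limit. It is uncorrelated with $v_{t,j}-v_j^*$. Together with (10) and (11), this gives the result of the present section.

**Theorem 1.** *Consider the stationary state of the local or the global rule, in the limit (3). For every synapse $j$, the variable $\sqrt{n\bar a}\,\langle w_j\rangle$ and the process*
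$$\tau\mapsto\sqrt{n\bar a}\,\big(w_{\lfloor\tau p\rfloor,j}-\langle w_j\rangle\big)$$
*converge jointly in finite-dimensional distributions. The limits are a centred Gaussian variable of variance $q$ and an independent centred Gaussian process with covariance $TR(\tau-\tau')$, where $q$, $T$ and $R$ are given by (13) and (14).*

## 3. The stability coefficients

A stability coefficient is a sum of $n$ weights, and the weak correlations between them matter. Theorem 1 therefore does not determine its distribution. We first isolate the fast component of the weights, and then follow the history of one cluster.

### 3.1. The fast variable

Put
$$m_t=\sqrt{\rho_0}\,e\cdot v_t,\qquad S_t=r_t+m_t=y_t-(\sqrt{\rho_1}\,g^{\mu_t}+\sqrt{\rho_2}\,\zeta_t)\cdot v_t .$$
Equation (4) gives
$$m_{t+1}=(1-\beta_0)m_t+\beta_0S_t+O_\prec(n^{-1/2}).\tag{19}$$
Given the patterns and the past, the mean of $r_t$ is $-m_t+O_\prec(n^{-1/2})$, by (8). So (17) implies that $Em_t^2$ and $ES_t^2$ are bounded. Also $ES_t=0$, since $S_t$ is linear in the $y_s$.

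Along a subsequence, the law of $S_t$ therefore tends to a centred law $\pi$ of finite variance. By (12), case (b), the conditional characteristic function of $S_t$, given the patterns and the past, converges in $L^2$ to that of $\pi$. Condition successively on the past of the latest time. It follows that the $S_t$ at any fixed number of distinct times are asymptotically independent.

Since $|1-\beta_0|<1$, iteration of (19) now shows the following. The values of $m_t$ at finitely many times whose distances diverge are asymptotically independent, each with the law of
$$\sum_{j\ge0}\beta_0(1-\beta_0)^jS^{(j)},\qquad S^{(0)},S^{(1)},\dots\ \text{independent with law }\pi.\tag{20}$$

### 3.2. An effective description of one cluster

Let $\mathcal M$ be a centred law of finite variance. Take the following four independent ingredients:

- the points $0<\tau_1<\tau_2<\cdots$ of a Poisson process of rate one;
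- a bit $\hat\xi$ of mean $a$, copies $\hat\sigma_0,\hat\sigma_1,\dots$ of it flipped independently with probability $b$, and $\hat y_k=2\kappa(\hat\sigma_k-\bar a)$;
- independent centred Gaussian processes $G,G_0,G_1,\dots$, each with covariance $Q(\tau-\tau')$;
- independent variables $\hat m_0,\hat m_1,\dots$ with law $\mathcal M$.

For $k\ge1$ define
$$c_k=\beta_1\Big[R(\tau_k)-\sum_{1\le l<k}c_lR(\tau_k-\tau_l)\Big],\qquad\hat D_k=\hat y_k-\hat m_k-\sqrt{\rho_1}\,G(\tau_k)-\sqrt{\rho_2}\,G_k(\tau_k).\tag{21}$$
Let $c_2',c_3',\dots$ be defined by the same recursion from the points $\tau_2-\tau_1,\tau_3-\tau_1,\dots$. Put
$$U=\sqrt{\rho_1}\,G(0)+\sum_{k\ge1}c_k\hat D_k,\qquad\hat r=\hat D_1-\sum_{k\ge2}c_k'\hat D_k,\qquad\hat S=\hat y_0-U-\sqrt{\rho_2}\,G_0(0).\tag{22}$$
The closed equation announced in the introduction is
$$\mathcal M=\text{law of }\sum_{j\ge0}\beta_0(1-\beta_0)^j\hat S^{(j)},\tag{23}$$
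where the $\hat S^{(j)}$ are independent copies of $\hat S$.

To show that all this is well defined, consider the functions
$$\psi_k(x)=e^{-h\tau_kx}-\sum_{l<k}c_le^{-h(\tau_k-\tau_l)x}$$
in $L^2(\nu)$. They satisfy $c_k=\beta_1\int\psi_k\,d\nu$, and
$$\psi_{k+1}=e^{-h(\tau_{k+1}-\tau_k)x}(\psi_k-c_k),\qquad\|\psi_k-c_k\|^2=\|\psi_k\|^2-\frac{2-\beta_1}{\beta_1}c_k^2 .$$
As $\nu$ is supported in $[\lambda,\infty)$, it follows that
$$|c_k|\le\beta_1e^{-h\lambda\tau_k},\qquad\sum_kc_k^2\le\frac{\beta_1}{2-\beta_1}.\tag{24}$$
The series in (22) therefore converge in $L^2$, and $\hat S$ is centred.

Uniqueness follows by the contraction method [14]. Given two centred laws, couple each $\hat m_k$ optimally in the quadratic Wasserstein distance and keep the other ingredients equal. The differences are independent and centred, so their variances add. By (24), the right side of (23) multiplies the squared distance by at most
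$$\frac{\beta_0}{2-\beta_0}\cdot\frac{\beta_1}{2-\beta_1}.$$
This is less than one, because $\beta_0+\beta_1<h<2$. Hence (23) has exactly one centred solution of finite variance, and iteration converges to it geometrically.

### 3.3. Removing one cluster

Let $0>t_1>t_2>\cdots$ be the times at which cluster 1 was presented. The gaps are independent geometric variables, so the $-t_k/p$ converge jointly in law to the $\tau_k$.

Let $v^c$, $m^c$ and $\Phi^c$ refer to the process with these steps skipped. Given the $t_k$, this is a time-changed stationary system with $p-1$ clusters, to which all the preceding results apply. It is independent of $\xi^1$ and of the noise at the times $t_k$. We pass to a subsequence along which section 3.1 applies to both systems, and we let $\mathcal M$ be the law (20) of the reduced one.

Write $g=g^1$. By (9) and (6),
$$v_0-v_0^c=h\sum_{k\ge1}D_k\Phi_{t_k+1,0}z_{t_k},\qquad D_k=y_{t_k}-z_{t_k}\cdot v^c_{t_k}.\tag{25}$$
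Independence, (15) and section 3.1 give $ED_k^2\le C$. By (6),
$$E|\Phi_{t_k+1,0}z_{t_k}|^2\le CE(1-c/n)^{|t_k|-1}\le C\vartheta^k$$
for some $\vartheta<1$. The terms with $k>K$ thus have total expected norm at most $C\vartheta^{K/2}$, uniformly in $n$. We may therefore take the limit in finitely many terms of (25), and let $K\to\infty$ afterwards.

*The variables $D_k$.* Condition on the times and on the reduced system. Consider the scalar products of $g$, of the $\zeta_{t_k}$, and of the noise vector of a fresh example, with $v_0^c,v^c_{t_1},\dots,v^c_{t_K}$. They are sums over $j$ of independent terms of size $O_\prec(n^{-1/2})$, by (8). Their covariances converge to deterministic limits, by (15). The central limit theorem turns them into the corresponding values of $G$, $G_k$ and $G_0$, independently of the reduced system.

By section 3.1, the variables $m_0^c,m^c_{t_1},\dots$ tend to $\hat m_0,\hat m_1,\dots$. The states of neuron $i$ in cluster 1 are independent of all these variables. Hence $D_k\to\hat D_k$, jointly with them.

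*The response.* Let $s<t$ be two of the times $0,t_1,\dots,t_K$, and write $\Phi^c=\Phi^c_{s+1,t}$. It contains $\ell$ steps, where $\ell$ is independent of the reduced system and takes each value with probability at most $1/p$.

Given $\ell$ and the patterns, $\Phi^c$ has mean $(I-hA)^\ell$, with the matrix $A$ of the reduced system. Skipping one step changes its trace by at most $C$. By Efron–Stein and section 2.6,
$$n^{-1}\operatorname{tr}\Phi^c-R\big((t-s)/p\big)\to0\quad\text{in probability}.$$

Next let $f_\ell$ be the image of $e$ after $\ell$ steps of the reduced system, and let $\tilde z$ be the mean of its vectors $\bar z^\mu$. By (2) and Jensen's inequality,
$$E|f_{\ell+1}|^2\le E|f_\ell|^2-cE(\tilde z\cdot f_\ell)^2 .$$
Thus $\sum_\ell E(\tilde z\cdot f_\ell)^2\le C$, and so $E(\tilde z\cdot\Phi^ce)^2\le C/p$. Since $\tilde z-\sqrt{\rho_0}\,e\to0$, we get $e\cdot\Phi^ce\to0$.

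Finally, $\Phi^c$ has norm at most one and is independent of $g$ and the $\zeta_{t_k}$. A variance computation shows that, for $f,f'$ among these vectors,
$$f\cdot\Phi^cf'-\delta_{ff'}\,n^{-1}\operatorname{tr}\Phi^c\to0,\qquad e\cdot\Phi^cf\to0,\qquad f\cdot\Phi^ce\to0\tag{26}$$
in probability. In particular, $z_{t_l}\cdot\Phi^c_{t_k+1,t_l}z_{t_k}\to\rho_1R(\tau_k-\tau_l)$ for $l<k$.

*The fields.* Reinserting the skipped factors one at a time gives
$$\Phi_{t_k+1,0}z_{t_k}=\Phi^c_{t_k+1,0}z_{t_k}-h\sum_{l<k}\big(z_{t_l}\cdot\Phi^c_{t_k+1,t_l}z_{t_k}\big)\,\Phi_{t_l+1,0}z_{t_l}.$$
Take the scalar product with $h\sqrt{\rho_1}\,g$. In the limit this is the recursion (21) for $c_k$. The scalar product with $e$ gives the same recursion without its source term, and hence the limit zero. So (25) yields
$$\sqrt{\rho_1}\,g\cdot v_0\to U,\qquad m_0-m_0^c\to0.\tag{27}$$

The noise vector of a fresh example is, given the patterns, independent of $v_0-v_0^c$, whose norm is bounded in probability. Its product with $v_0$ therefore tends to $G_0(0)$.

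By symmetry, the law of $S_0$ is unchanged by conditioning on $\mu_0=1$. Thus $S_0\to\hat S$, and $m_0$ tends to the law on the right of (23). By (27), $m_0$ also tends to $\mathcal M$. So $\mathcal M$ is the unique solution of (23), and the restriction to a subsequence can be dropped.

The same argument at time $t_1$ gives $r_{t_1}\to\hat r$, jointly with the above. For the last learned example we use
$$v_0-v_0^c=\Phi^c_{t_1+1,0}\big(v_{t_1}-v^c_{t_1}\big)+hr_{t_1}\Phi^c_{t_1+1,0}z_{t_1}.$$
Given the patterns and the times, the first term is independent of $\zeta_{t_1}$, and its norm is bounded in probability. With (26) we find
$$\sqrt{\rho_2}\,\zeta_{t_1}\cdot v_0\to\sqrt{\rho_2}\,G_1(0)+\beta_2R(\tau_1)\,\hat r.\tag{28}$$

We now return to the weights $w$ by means of section 2.4. For a typical pattern we use
$$\frac{\xi^\mu}{\sqrt{n\bar a}}=\frac a{\bar a}\sqrt{\rho_0}\,e+\frac{\sqrt{\rho_1}}{1-2b}\,g^\mu .$$
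By (12), case (b), and (27), the empirical distribution of the $p$ pairs $(\xi_i^\mu,\sqrt{\rho_1}\,g^\mu\cdot v_0)$ tends in probability to the law of $(\hat\xi,U)$. The variable $m_0$, on the other hand, is common to all clusters. We have arrived at our main result.

**Theorem 2.** *Equation (23) has a unique centred solution $\mathcal M$ of finite variance. Consider the stationary state of the local or the global rule, in the limit (3), and put $Y_*=\theta+\kappa(2\bar a-1)$. For a given cluster, the stability coefficients of neuron $i$ for the typical pattern, for a fresh example and for the last learned example converge jointly in distribution to*
$$\gamma^{\rm typ}=(2\hat\xi-1)\Big[\frac a{\bar a}(Y_*+\hat m_0)+\frac U{1-2b}-\theta\Big],$$
$$\gamma^{\rm new}=(2\hat\sigma_0-1)\big[Y_*-\theta+\hat m_0+U+\sqrt{\rho_2}\,G_0(0)\big],$$
$$\gamma^{\rm last}=(2\hat\sigma_1-1)\big[Y_*-\theta+\hat m_0+U+\sqrt{\rho_2}\,G_1(0)+\beta_2R(\tau_1)\,\hat r\big],$$
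*with the variables defined in section 3.2. The empirical distribution of $\gamma_i(\xi^1),\dots,\gamma_i(\xi^p)$ at a given time converges in distribution to the conditional law of $\gamma^{\rm typ}$ given $\hat m_0$.*

Thus the histogram of a neuron's stability coefficients remains random, however large the net. Its two parts, $\xi_i^\mu=1$ and $\xi_i^\mu=0$, have fixed shapes, but the fast variable shifts them in opposite directions at every step.

By section 2.1, Theorems 1 and 2 also apply to a net started from zero weights, once $Cn\log n$ steps have passed.

### 3.4. The roaming fixed points

Condition on the $\tau_k$, the bits and the $\hat m_k$. Each of the three limits in Theorem 2 is then Gaussian with positive variance:

- $\gamma^{\rm typ}$ contains $G_1(\tau_1)$ with a non-zero coefficient, since $c_1>0$;
- $\gamma^{\rm new}$ contains $G_0(0)$;
- $\gamma^{\rm last}$ contains $G_1(0)$, which is not determined by $G_1(\tau_1)$, since $0<Q(\tau_1)<Q(0)$.

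Fix one of the three cases. The limit has no atom, and its conditional probability $P$ of being positive satisfies $P<1$ almost surely.

Now let all neurons have $n$ synapses and the same parameters; the sets $V_i$ are otherwise arbitrary. Let $v^i$ be the centred process of neuron $i$, extended by zeros to $\mathbb R^N$. Its overlaps with other neurons vanish in the limit:
$$n^{-1}v^i_s\cdot v^{i'}_t\to0\quad\text{in probability},\qquad i\ne i'.\tag{29}$$
Indeed, if $i\notin V_{i'}$, then $v^{i'}$ is determined by the inputs of neuron $i$, and (8) applies. If $i\in V_{i'}$, delete that synapse. This changes the other components of $v_t^{i'}$ by
$$h\sum_{s<t}z_{s,i}\,v^{i'}_{s,i}\,\Phi_{s+1,t}z_s,$$
where $\Phi$ and the vector $z_s$ are formed without component $i$. By (7) and (8), this has norm at most $C\big(\sum_s(z_{s,i}v^{i'}_{s,i})^2\big)^{1/2}\prec1$. So (29) holds in this case too. It holds equally for the reduced systems.

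Apply section 3.3 simultaneously to any $K$ distinct neurons. Along a subsequence, the times, bits and fast variables converge jointly. The $K$ components belonging to these neurons contribute $o(1)$ to the scalar products in the central limit theorem. By (29), the Gaussian processes of different neurons are independent of each other, and they are independent of the times, bits and fast variables.

The probability that none of the $K$ stability coefficients is negative therefore tends to $E(P_1\cdots P_K)$, where each $P_l$ has the law of $P$. By Hölder's inequality this is at most $EP^K$.

Finally, choose the $K$ neurons at random. If at most $\delta N$ coefficients are negative, the choice misses all of them with probability at least $(1-\delta)^K-o(1)$. The probability of having at most $\delta N$ negative coefficients thus has upper limit at most $(1-\delta)^{-K}EP^K$. Letting $\delta\to0$, and then $K\to\infty$, we obtain the following.

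**Theorem 3.** *Let all neurons have $n$ synapses and the same parameters, and consider the stationary state in the limit (3). Let $x$ be the typical pattern, a fresh example, or the last learned example of a given cluster. The expected fraction of neurons with $\gamma_i(x)<0$ tends to the positive number $\Pr(\gamma<0)$, where $\gamma$ is the corresponding limit in Theorem 2. Moreover,*
$$\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \Pr\big(\#\{i:\gamma_i(x)<0\}\le\delta N\big)=0 .$$
*In particular, the probability that $x$ is a fixed point tends to zero.*

## 4. Conclusions

The analytical results of [1, 2] concern the average weights. For large nets with random patterns, Theorem 1 gives the distribution of a weight at all time lags, and Theorem 2 gives the distribution of the stability coefficients. Neither requires a small learning rate or weak noise. The mean activity of the neurons enters through a fast variable, governed by equation (23), which has no counterpart for centred inputs.

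By (15), two weight vectors of the same neuron, taken far apart in time, have normalized overlap $q/(q+T)$. This number measures how much of the synaptic structure is permanent.

Theorem 3 shows that the exact roaming fixed points seen in [1] do not survive the limit of large size at fixed load, noise and learning rate. The fraction of unstable bits may be very small, so there is no conflict with simulations of nets of moderate size. The theorem does not exclude attractors close to the patterns. We have not treated these, nor a net that learns from the states generated by its own dynamics.
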